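# RELAY RULES: THE OPTIMAL COST OF A CYCLE RULE IN STITCHED 2-FWL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stitch2-FWL lowers the cost of pair refinement on an $s$-cycle from $s^3$ to $4s^2-3s$ interactions per round. We determine how far this can go for *cycle rules*: symmetric selectors that depend only on the cycle length and stay fixed across rounds. With Stitch's initialization and readout, $(2+o(1))\,s\ln s/\ln\ln s$ interactions per round reproduce its decisions on all finite graphs. For almost all $s$, no family of cycle rules that does so can improve the constant 2. This lower bound uses disconnected inputs; on connected inputs, a selector that also consults the decomposition tree retains every distinction with $O(s)$ interactions per cycle. We then count rounds. On explicit pairs of connected graphs of order $4s$, the optimal worst-case cumulative cost of a cycle rule is $\Theta(s\log^2s)$, whereas Stitch spends $\Theta(s^3)$. Given $ws$ interactions per cycle and round, with $w/\ln s\to\infty$, the optimal number of rounds on these pairs is $(2+o(1))\ln s/\ln(w/\ln s)+O(1)$. Both optima are attained by rules that agree with Stitch on every input.

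## 1 INTRODUCTION

How much pair refinement does a cycle need? Decomposition-adaptive 2-FWL (DA) keeps all $s^3$ triples of each S-skeleton, because choosing individual chords would break isomorphism invariance (Chen et al., 2026b). Stitch2-FWL keeps only the pivots adjacent to an endpoint of the root (Anonymous, 2026). This saves a factor of order $s$ per round, but information then moves around the cycle one step at a time. We show that its worst-case cumulative cost is still cubic.

We keep the rest of Stitch unchanged and optimize its cycle term. Our *relay rules* store pair states at a few distances. Some of these states carry information over long jumps, and the interactions among them spell out the cycle length. No label is added to the initial colors.

The main task is to show that no other arrangement does better. An arbitrary rule may exploit coincidences modulo $s$, and a pair state can move either of its endpoints. Direct counting loses the leading constants for these two reasons. We recover them by tracking the rank and torsion of a rule's equations, and by cutting dependency paths at offsets with many pivots.

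Our contributions are an equivalence theorem for relay rules on all graphs, the optimal per-round cost with its leading constant, and matching bounds on rounds and cumulative cost (Table 1).

Table 1: **Cost of an $s$-cycle.** Rounds are counted until all pairs of Section 5.2 are separated. The last three rows give the same graph decisions as Stitch. The exponent $0<\alpha<1$ is fixed.

| Rule | Interactions per round | Rounds | Cumulative |
|---|---|---|---|
| Stitch | $4s^2-3s$ | $\Theta(s)$ | $\Theta(s^3)$ |
| Relay, least width | $(2+o(1))\,s\ln s/\ln\ln s$ | $O(s)$ | $s^{2+o(1)}$ at most |
| Relay, base 2 | $O(s\log s)$ | $O(\log s)$ | $\Theta(s\log^2s)$ |
| Relay, base $\lceil s^\alpha\rceil$ | $O(s^{1+\alpha})$ | $2/\alpha+O(1)$ | $O(s^{1+\alpha})$ |

## 2 CYCLE RULES AND INTERFACES

Graphs are finite, simple, undirected, and unlabelled. We use block–cut trees and reduced SPQR trees, whose S-skeletons are cycles and whose R-skeletons are triconnected. We need the following standard facts (Anonymous, 2026, Appendix A). Two blocks share at most one vertex. Within a block, adjacent skeletons share exactly two vertices, and the skeletons containing a given vertex form a subtree. Two nonadjacent vertices of an S-skeleton lie together in no other skeleton.

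A *frame* of an S-skeleton $S$ of length $s$ is an isomorphism $f$ from the cycle on $\mathbb Z_s$ to $S$. There are $2s$ frames.

**Definition 1 (Cycle rule).** A *cycle rule* of length $s$ is a set $M\subseteq\mathbb Z_s^2$ with $(0,0)\in M$ and $M=-M$, such that both coordinates of every element lie in the set of *offsets* $D=\{x+y:(x,y)\in M\}$. Its *width* is $|M|$. On $S$ it selects the $s|M|$ triples
$$T(S)=\{(f(a),f(a+x),f(a+x+y)):a\in\mathbb Z_s,\ (x,y)\in M\}.$$

This set does not depend on $f$. A triple $(a,t,b)$ has *root* $(a,b)$, *pivot* $t$, and *sources* $(a,t),(t,b)$. The definition covers every triple set that respects the symmetries of the cycle, contains the self-triples, and has all its sources among its roots.

**Refinement.** A *family* gives a rule $M_s$ for each $s\ge3$. Its selector $T_G$ is the union of the self-triples $(v,v,v)$, the cubes $V(U)^3$ of all bridges and R-skeletons $U$, and the sets $T(S)$. Roots of $T_G$ are *active*. The color $c_0$ records equality and adjacency in $G$, and
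$$c_{r+1}(a,b)=\big(c_r(a,b),\ \{\!\{(c_r(a,t),c_r(t,b)):(a,t,b)\in T_G\}\!\}\big).$$
The elements of this multiset are *messages*. The signature $\mathrm{Sig}_r(G)$ is the multiset of round-$r$ colors of active pairs. Two graphs are *separated in $r$ rounds* if these signatures differ.

DA is the family $M_s=\mathbb Z_s^2$. Stitch is the family
$$M_s=\{(0,0)\}\cup\{(x,y):x=\pm1\text{ or }y=\pm1\},$$
of width $4s-3$. We run it on arbitrary graphs, which Anonymous (2026) calls the auxiliary refinement. A family is *lossless* if it eventually separates exactly the pairs of graphs that Stitch does.

**Outer pairs and chords.** A family is *standard* if $M_3=\mathbb Z_3^2$ and every $M_s$ contains $(0,1)$, $(1,0)$, and $(1,-1)$. Both DA and Stitch are standard. The lower bounds will not assume this property.

Let $T^0$ consist of the self-triples and the cubes on bridges, R-skeletons, triangular S-skeletons, and edges of S-skeletons. Its roots are the *outer pairs*. An S-skeleton is *long* if $s\ge4$, and a *chord* is a pair of distinct nonadjacent vertices in one. By the facts above, a chord is not outer, is a nonedge of $G$, and lies in only one skeleton. A standard selector contains $T^0$. Each of its other triples has a chord as its root or as a source, and so comes from exactly one long skeleton.

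## 3 RELAY: A SPARSE CYCLE RULE

Write $L(s)=\ln s/\ln\ln s$. The construction applies to $s\ge s_0$, where $s_0$ is a sufficiently large absolute constant.

**Jumps.** Let $J$ be a set of even integers in $[2,s/4]$. It has *reach* $h$ if every even integer in $[0,s)$ is a sum of at most $h$ elements of $J$, with repetition allowed.

**The length code.** Put $p=\lceil\ln s/(\ln\ln s)^2\rceil$, and let $k$ be least with $\binom{p(p-1)}k\ge s$. Fix an enumeration of the ordered pairs of distinct positive integers by nondecreasing maximum. Let $K_s$ be the $s$-th set of $k$ such pairs in colexicographic order. Then $K_s\subseteq\{1,\dots,p\}^2$, and $K_s$ determines $s$.

**Nodes.** List $J\cup\{2,4,\dots,2p\}$ as $j_1<\dots<j_m$, and let $q$ be least with $\binom q2\ge m$. The *nodes* are the following odd offsets:

- the *head* $3$;
- the *relays* $z_i=j_i+3$;
- the *digits* $g_1<\dots<g_q$, the $q$ smallest odd integers above $s/4+3$.

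Since $q=O(\sqrt s)$, all nodes are below $s/2$. Relay $z_i$ is assigned the $i$-th two-element set of digits in colexicographic order.

**The selector.** For distinct nodes $u,z$, the *left link* into $z$ from $u$ is $(u,z-u)$, and the *right link* is $(z-u,u)$. The *blanks* are $2$ and the even numbers $|z-u|$ arising from the links below. The rule $M_s(J)$ consists of the following elements and their negatives.

| Root offset | Elements |
|---|---|
| $0$ | $(0,0)$, $(1,-1)$ |
| $1$ | $(0,1)$, $(1,0)$, $(3,-2)$ |
| blank $y$ | $(y,0)$, and also $(1,1)$ if $y=2$ |
| head | $(2,1)$, and a left link from every relay |
| relay $z_i$ | right links from the head and from its two digits; a left link from $z_{i'}$ for each $(i,i')\in K_s$ |
| digit $g_\ell$ | right links from the $\ell+3$ smallest other nodes |

A digit is recognized by its number of links, and a relay by its digits. The links between relays encode $s$. Relay $z_i$ connects a head to the head $j_i$ positions further on.

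**Proposition 2 (Interaction cost).** *$M_s(J)$ is a cycle rule of width at most $(2+o(1))L(s)+O(|J|)$. For every integer $\beta\ge2$, some $J_\beta$ has size at most $\beta\lceil\log_\beta s\rceil$ and reach $\lceil\log_\beta s\rceil+4$.*

*Proof.* Up to sign, each coordinate in the table is $0$, $1$, a node, or a blank, so it is an offset. For fixed $\varepsilon>0$ and $k'=\lceil(1+\varepsilon)L(s)\rceil$,
$$\binom{p(p-1)}{k'}\ge\Big(\frac{p(p-1)}{k'}\Big)^{k'}=s^{1+\varepsilon-o(1)}.$$
Hence $k\le(1+o(1))L(s)$. The $k$ code links create only blanks in $\{2,\dots,2p\}$, because $j_i=2i$ for $i\le p$. There are $O(m+q^2)=O(m)$ other links, each creating at most one blank. The width is thus $2k+O(|J|+p)$, and $p=o(L(s))$.

Let $J_\beta$ contain $2\lfloor s/8\rfloor$ and all $2e\beta^i\le s/4$ with $1\le e<\beta$ and $i\ge0$. From any $y<s/2$, subtract $\lfloor s/8\rfloor$ at most four times to leave a remainder below $\lfloor s/8\rfloor$. The base-$\beta$ expansion of the remainder completes a representation of $2y$. □

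A *relay family* uses, for each $s$, either the Stitch rule or some $M_s(J)$. We assign *delay* $s$ to the former, and delay $2h+3$ to the latter when $J$ has reach $h$. Relay families are standard, and Stitch is one of them.

## 4 FROM READING CYCLES TO GLOBAL EQUIVALENCE

**Theorem 3 (Equivalence on all graphs).** *Every relay family is lossless. If any standard family separates $G$ and $H$ in $\tau$ rounds, then a relay family separates them in $1+(\tau+1)(d+2)$ rounds, where $d\ge0$ bounds its delay on the long skeletons of both graphs.*

**A reference refinement.** We compare each family with a procedure that reads whole cycles in one step. Throughout, "determines" refers to a function common to the two compared graphs.

A labelling $\varphi$ of the outer pairs is *reversible* if $\varphi(a,b)$ determines both $c_0(a,b)$ and $\varphi(b,a)$. The *letter* of $(a,b)$ and the *word* of a frame are
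$$\lambda(a,b)=\big(\varphi(a,a),\varphi(a,b),\varphi(b,a),\varphi(b,b)\big),\qquad W_\varphi(f)=\big(\lambda(f(x),f(x+1))\big)_{x=0}^{s-1}.$$
A frame of a long skeleton is said to be *at* the two pairs $(f(0),f(1))$ and $(f(0),f(0))$. Define
$$\varphi^+(a,b)=\Big(\varphi(a,b),\ \{\!\{(\varphi(a,t),\varphi(t,b)):(a,t,b)\in T^0\}\!\},\ \{\!\{W_\varphi(f):f\text{ at }(a,b)\}\!\}\Big).$$
This labelling is again reversible. Indeed, $T^0$ is closed under reversal, and replacing $f(x)$ by $f(1-x)$ only rearranges the entries of a word. *Word refinement* is the sequence $\omega_0=c_0$, $\omega_{j+1}=\omega_j^+$.

**Lemma 4 (Words bound standard families).** *For every standard family, the histogram of $\omega_{j+1}$ determines $\mathrm{Sig}_j$.*

**Lemma 5 (Reading a cycle).** *In a relay family, $c_1$ determines which pairs are outer. If $r\ge1$ and $c_r$ determines a reversible labelling $\varphi$, then $c_{r+d+2}$ determines $\varphi^+$.*

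Appendix A proves both lemmas.

*Proof of Theorem 3.* By Lemma 5 and induction, the relay signature at round $1+j(d+2)$ determines the histogram of $\omega_j$. Taking $j=\tau+1$ and applying Lemma 4 gives the round bound. Lemma 4 also applies to the relay family itself. Thus every relay family, including Stitch, separates exactly the pairs separated by word refinement. □

In particular, Stitch retains every distinction of DA on arbitrary graphs.

Theorem 3 of Anonymous (2026) concerns the class $\mathcal C_{\mathrm{SS}}$ of graphs whose colored R-configurations are separable and Schurian. It states that for two members of this class, Stitch equivalence, dense 2-FWL equivalence, and isomorphism coincide. Every relay family inherits this guarantee.

**Corollary 6 (Bounded rigid skeletons).** *On $n$-vertex graphs whose R-skeletons have bounded order, one lossless family uses at most $(2+o(1))\,nL(n)$ interactions per round. Another reproduces every $\tau$-round distinction of Stitch or DA with $O((\tau+1)\,n\log^2n)$ interactions in total.*

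*Proof.* Use $J=\{2\}$ and $J=J_2$ respectively for $s\ge s_0$. In a block $B$, the quantities $|V(U)|-2$ sum to $|V(B)|-2$ over its skeletons $U$. Over the whole graph they therefore sum to at most $n$. Bridges, R-skeletons, and cycles shorter than $s_0$ cost $O(n)$. Proposition 2 bounds the remaining cost, and Theorem 3 bounds the rounds. □

## 5 MATCHING LOWER BOUNDS

### 5.1 Interactions per round

Write $s'C_s$ for the disjoint union of $s'$ cycles of length $s$.

**Theorem 7 (Optimal width).** *Some lossless family has $|M_s|\le(2+o(1))L(s)$. Conversely, suppose a family separates $s'C_s$ from $sC_{s'}$ whenever $s\ne s'$, as every lossless family does. Then for each fixed $0<\varepsilon<2$, at most $N^{1-\varepsilon/2+o(1)}$ lengths $s\le N$ satisfy $|M_s|\le(2-\varepsilon)L(s)$.*

**What a rule reveals.** Rules $M,M'$ of possibly different lengths have the same *shape* if some bijection $\pi:D\to D'$ has two properties. It preserves whether an offset is $0$, $\pm1$, or neither. It also maps $\{(x,y,x+y):(x,y)\in M\}$ onto the corresponding set for $M'$.

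**Lemma 8 (Counting shapes).** *Over all lengths together, the rules of width at most $w$ have at most $2^{O(w)}w^{w/2}$ shapes.*

The proof is in Appendix B.

*Proof of Theorem 7.* The upper bound is Proposition 2 with $J=\{2\}$, together with Theorem 3. Word refinement separates $s'C_s$ from $sC_{s'}$ by word length, so every lossless family separates them.

On a union of $s$-cycles, $c_r(a,b)$ is a function $\gamma_r(b-a)$ of the offset. If $M_s$ and $M_{s'}$ have the same shape, induction gives $\gamma_r(z)=\gamma'_r(\pi z)$. Both $s'C_s$ and $sC_{s'}$ then have $ss'$ copies of $\{\!\{\gamma_r(z):z\in D\}\!\}$ as their signature. Distinct lengths therefore need distinct shapes. Since $L$ is eventually increasing, Lemma 8 with $w=(2-\varepsilon)L(N)$ gives the bound. □

### 5.2 Rounds and cumulative cost

**The test pairs.** Fix $s\ge4$. Start with an edge $uv$, and attach two $s$-cycles at $u$ and two at $v$. Give the attachment vertex position $0$ on each cycle. For $x\in\mathbb Z_s\setminus\{0\}$, add a leaf at position $x$ on two of the four cycles. In $G_x$ these are the two cycles at $u$. In $H_x$ one is at $u$ and one is at $v$.

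Both graphs are connected, have order $4s$, and have no R-skeleton. They are not isomorphic, since deleting the unique non-pendant bridge leaves equal halves only in $H_x$. Let $\tau(M)$ be the least number of rounds in which $M$ separates $G_x$ from $H_x$ for every $x$, or $\infty$ if there is none. The cumulative cost on these pairs is $\Theta(s|M|\tau(M))$.

**Theorem 9 (Optimal rounds).**

*(a) Every cycle rule satisfies $|M|\,\tau(M)\ge\frac14\ln^2s$. Some lossless family has $|M_s|=O(\log s)$ and $\tau(M_s)=O(\log s)$. The Stitch rule has $\tau=\Theta(s)$.*

*(b) If $w=w(s)$ satisfies $w/\ln s\to\infty$, the minimum of $\tau(M)$ over rules of width at most $w$ is*
$$(2+o(1))\,\frac{\ln s}{\ln(w/\ln s)}+O(1).$$
*A lossless family meets this estimate and the width bound for all large $s$.*

**How far a state can see.** A *dependency path* moves repeatedly from a root to one of its sources. On a standalone cycle, let $\delta(x)\in\mathbb N\cup\{\infty\}$ be the least number of steps from $(0,0)$ to $(x,x)$.

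**Lemma 10 (Separation needs a path).** *If $r\le\delta(x)$, then $\mathrm{Sig}_r(G_x)=\mathrm{Sig}_r(H_x)$.*

**Lemma 11 (Counting endpoints).** *Suppose $|M|\le w$ and $\delta(x)<\tau$ for all $x$. Then $s\le\binom{w+\tau}{\tau}$. If also $\tau\le2w$, then $s\le(Cw/\tau)^{\tau/2}$, where $C=72e^8$.*

Appendix C proves both lemmas.

*Proof of Theorem 9.* Let $\tau=\tau(M)$ be finite. By Lemma 10, Lemma 11 applies. With $w=|M|$,
$$s\le\binom{w+\tau}{\tau}=\sum_i\binom wi\binom\tau i\le\sum_i\frac{(w\tau)^i}{i!^2}\le e^{2\sqrt{w\tau}}.$$
This is the lower bound in (a).

For (b), put $B=w/\ln s$ and write $\tau=2\theta\ln s/\ln B$. We may assume $\theta\le1$, so $\tau\le2w$ for large $s$. Taking logarithms in the second bound of Lemma 11 gives
$$1\le\theta+\frac{\theta\ln(\tfrac C2\ln B)+\theta\ln(1/\theta)}{\ln B}=\theta+o(1).$$

For the upper bounds, let $\varphi$ record $c_0$ and, on diagonal pairs, the vertex degree. In a relay family, $c_1$ determines $\varphi$. In $G_x$, four frames at $(u,u)$ contain a vertex of degree three. No diagonal pair of $H_x$ has four such frames. Lemma 5 therefore gives $\tau\le d+3$, and in particular
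$$\tau(M_s(J_\beta))\le2\lceil\log_\beta s\rceil+14.$$
Take $\beta=2$ for (a). For (b), take $\beta=\lfloor\eta B\rfloor$ with a small absolute constant $\eta>0$. Proposition 2 then bounds the width by $w$ for large $s$.

For Stitch, $\tau\le s+3$. Each of its pivots equals or is adjacent to an endpoint of the root, so $\delta(\lfloor s/2\rfloor)\ge\lfloor s/2\rfloor$. Lemma 10 gives $\tau>\lfloor s/2\rfloor$. □

A pair that is ever separated is separated by the time its joint partition stabilizes. The lower bounds thus also apply to the cumulative count through stabilization used by Anonymous (2026).

## 6 A BOUNDARY CASE: CONNECTED INPUTS

The witnesses for Theorem 7 are disconnected, and a cycle rule knows nothing about the surroundings of its skeleton. With connected inputs and access to those surroundings, the length code is unnecessary.

**Proposition 12.** *Stitch's cycle term can be replaced by an isomorphism-invariant selection of $O(s)$ triples per S-skeleton, depending on the decomposition tree, that retains every Stitch distinction between connected graphs.*

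*Proof.* We first give all but at most one S-skeleton a canonical vertex or edge $X_S$. The block–cut tree has a central node, since all its leaves are blocks. In a noncentral block, let $v$ be the cut vertex toward that node. Take $X_S=\{v\}$ if $v\in S$, and otherwise take the virtual edge of $S$ toward the skeletons containing $v$. In a central block, take the virtual edge toward the central node or edge of its SPQR tree. Only a central S-node is left unmarked.

For $s<s_0$ use the Stitch rule. Otherwise use the relay construction with $J=\{2\}$, $p=3$, and $K_s=\varnothing$, which has constant width. In every frame, *flag* position $a$ if $\{a,a+1,a+2\}$ meets $X_S$, and add the pivot $a+3$ to the root $(a,a+2)$.

In the terms of Appendix A.2, the added message has kind (node, outer). It is recognizable and interferes with no decoding step there. The head at position $0$ can therefore read the flags at $0,2,4,\dots$, arbitrarily far, using $j_1=2$. On a marked skeleton there is one maximal run of flags per lap, so this infinite sequence determines $s$. For two fixed inputs, a finite prefix suffices.

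If the inputs have equal signatures at every round, they have equally many heads that never see a flag. This number is $0$ or twice the length of the unmarked skeleton. In this comparison, a sufficiently late head color therefore determines $s$ in all cases. Recovering $s$ is the only use of $K_s$, so Lemma 5 holds with some finite delay. All histograms of word refinement agree, and by Lemma 4 Stitch does not separate the inputs. □

## 7 RELATED WORK AND LIMITATIONS

Dense pair refinement detects the triconnected decomposition (Kiefer & Neuen, 2022). Co-Sparsify and DA use connectivity to remove interactions, but both remain cubic on a cycle (Chen et al., 2026a;b). Stitch is the closest predecessor, and its quadratic rule is the best earlier bound we know in this model. We reuse its endpoint-pivot test and its predecessor-subtracting scan in Appendix A. Distance-restricted refinement also stores only a few distances, with guarantees for counting short cycles (Zhou et al., 2023). Coste et al. (2026) show that color refinement separates connected rooted outerplanar graphs, another case in which connectivity and a root help a weak refinement.

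Several ingredients have classical counterparts. Comparing rings of different lengths is a standard argument for anonymous networks (Angluin, 1980). Reading words by doubling goes back to Karp et al. (1972). Radix jump sets and the first bound of Lemma 11 come from the diameter analysis of circulant networks (Wong & Coppersmith, 1974). Lemma 8 is in the spirit of counting addition chains (Erdős, 1960) and of counting additive structures through their linear relations (Konyagin & Lev, 2000). What we add is the realization by unlabelled pair states, its equivalence to Stitch on all graphs, and the two sharp counts.

The lower bounds cover every invariant selector that keeps self-triples and bridge cubes and chooses its remaining triples from each block alone, with sources among its roots. This includes Stitch-Plus. They do not cover selectors that change between rounds or inspect other blocks. Theorem 7 depends on the initialization and the whole-graph readout. The lower bounds of Theorem 9 persist, with the same proof, if initial colors also reveal cycle lengths and distances along cycles. We leave the R-cubes unchanged. All results count interactions asymptotically, and we claim no speedup on the short rings typical of molecules.

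## 8 CONCLUSION

Stitch's quadratic cycle term can be made nearly linear without changing any graph decision. Among cycle rules, the remaining per-round cost is that of encoding the length, and the cumulative cost is set by how fast a symmetric rule can move information around the cycle. Two questions remain: the leading constant in $\Theta(s\log^2s)$, and the exact number of rounds for widths between $2L(s)$ and $\ln s$.

## A WORDS AND SPARSE COLORS

### A.1 Proof of Lemma 4

We prove two statements by induction on $j$:

1. On outer pairs, $\omega_j$ determines $c_j$.
2. For an active chord $(f(x),f(y))$, the data $(W_{\omega_j}(f),x,y)$ determine $c_j$.

Both hold for $j=0$, because chords are nonedges.

All pivots of a chord lie in its skeleton, at positions determined by $s,x,y$. Each source is a chord of that skeleton or an outer pair recorded in the word. This gives statement 2 for $j+1$.

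At an outer pair $(a,b)$, the second component of $\omega_{j+1}$ determines the messages from $T^0$. Every other message comes from exactly one long skeleton. The contribution of that skeleton is determined by the word of any of its frames at $(a,b)$. It has one such frame if $a\ne b$ and two if $a=b$. Summing over the third component of $\omega_{j+1}$, and halving multiplicities on the diagonal, gives statement 1.

Finally, the diagonal values of $\omega_{j+1}$ list the word of every frame once. Sum the chord-color multisets given by these words, with weight $1/(2s)$ for a word of length $s$. Adding the colors of the outer pairs gives $\mathrm{Sig}_j$. □

### A.2 Proof of Lemma 5

**Kinds.** Every outer pair has a message with diagonal first source, and no chord has one. Thus $c_1$ recognizes outer pairs. Call a chord *blank* if it has a message with diagonal second source, and a *node* otherwise. For $M_s(J)$ this matches the names of the offsets up to sign. Every chord of the Stitch rule is a node. From round two on, a color shows the kinds of both sources of each message.

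**Reduction to one skeleton.** At an outer pair, the messages from $T^0$ are those of kind (outer, outer). So $c_{r+1}$ determines the first two components of $\varphi^+$. Through the endpoint pivots and reversibility, it also determines the letter $\lambda$. Put $\rho=r+1$.

Let $(a,b)$ be outer with $a\ne b$. Each frame at $(a,b)$ contributes exactly one message whose first source is a chord, and there are no other such messages. For the Stitch rule this message comes from $(2,-1)$ and has kind (node, outer). For $M_s(J)$ it comes from $(3,-2)$ and has kind (node, blank). We decode the frame's word from this message in $c_{\rho+d}(a,b)$, naming vertices by their positions in the frame.

**The Stitch rule.** The root color and the message give colors of $(0,1)$ and $(0,2)$, and the letters of the first two edges. Suppose we know $c_i(0,z-1)$, $c_i(0,z)$, and $\lambda(z-1,z)$, where $(0,z)$ is a chord and $i>\rho$. Exactly two messages at $(0,z)$ have an outer second source, namely those with pivots $z\pm1$. They give the multiset
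$$\{\!\{(c_{i-1}(0,y),\lambda(y,z)):y=z\pm1\}\!\}.$$
Removing the known element for $y=z-1$ yields $c_{i-1}(0,z+1)$ and $\lambda(z,z+1)$. Repeat until $(0,z)$ is outer, which happens at $z=s-1$. Its color supplies the last letter. The scan uses $s-2$ rounds.

**The rule $M_s(J)$.** All offsets have absolute value below $s/2$, so the messages at a positive offset are exactly those in the table. Left links have kind (node, blank), and right links have kind (blank, node).

- At round two, each node knows its number of right links. This is $0$ for the head, $3$ for a relay, and $\ell+3$ for $g_\ell$.
- At round three, a relay knows its two digits, hence its index $i$.
- At round four, it knows all $i'$ with $(i,i')\in K_s$.
- At round five, the head knows $K_s$. It therefore knows $s$ and, since the family is fixed, every $j_i$.

Write $P(y)=(y,y+3)$ for the head at position $y$. The left link from $z_i$ has first source $(y,y+z_i)$. The right link into that relay from the head has second source $P(y+j_i)$. Both links are identified by the data above. Hence for $n\ge2$, the color $c_{n+2}(P(y))$ determines $c_n(P(y+j_i))$ for each $i$.

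The message at the root supplies $c_{\rho+2h+2}(P(0))$, and $\rho+2h+2\ge5$. Since $J$ has reach $h$, we obtain $c_{\rho+2}(P(y))$ for every even $y\in[0,s)$. The only (blank, outer) message at $P(y)$ gives $c_{\rho+1}(y,y+2)$. The only (outer, outer) message there gives $c_\rho(y,y+1)$ and $c_\rho(y+1,y+2)$. These edges cover the cycle, so the word is determined.

**Diagonal pairs.** The frames at $(a,a)$ are the disjoint union of the frames at the outer pairs $(a,b)$ with $b\ne a$. Each triple $(a,b,a)$ of this form lies in $T^0$. One more round therefore collects their words, at round $\rho+d+1=r+d+2$. □

## B COUNTING SHAPES

We prove Lemma 8 by encoding a shape without reference to $s$.

**Equations.** Choose one element from each class $\pm(x,y)$ of $M$, and regard it as an equation $x+y=z$ with three slots. At most four elements of $\mathbb Z_s^2$ equal their negatives, so there are at most $w/2+2$ equations. A *distance* is a class $\{\pm x\}$. Two equations are adjacent if they share a distance.

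We first encode a connected system of $k$ equations. List the equations one at a time, naming distances $1,2,\dots$ as they first appear. Fix a representative $y_i$ of the distance named $i$. Each slot then holds a signed name, and there are at most $3k$ names.

After the first equation, always choose an unlisted equation containing the smallest possible existing name, and call that name its *anchor*. Anchors are nondecreasing, so their sequence takes $O(k)$ bits. Another $O(1)$ bits per equation give its signs, its equalities between slots, an anchor slot, and the slots holding new names. Any remaining slot can be specified by a *pointer*, with at most $3k$ values. We show that $k+1$ pointers suffice.

**Torsion.** Equation $j$ gives a vector $v_j=\pm\mathbf e_{i_1}\pm\mathbf e_{i_2}\pm\mathbf e_{i_3}\in\mathbb Z^{3k}$. It is nonzero and has Euclidean norm at most $3$. It is killed by the homomorphism
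$$\chi:\mathbb Z^{3k}\to\mathbb Q/\mathbb Z,\qquad\mathbf e_i\mapsto y_i/s,$$
where unused names map to zero. Put $\Lambda_j=\mathbb Z^{3k}\cap\operatorname{span}_{\mathbb Q}(v_1,\dots,v_j)$. Call equation $j$ *dependent* if $v_j\in\Lambda_{j-1}$, and record this with one bit.

The decoder maintains the restriction of $\chi$ to $\Lambda_j$. After an independent equation, it knows $\chi$ on $\Lambda_{j-1}+\mathbb Zv_j$. If this subgroup has index $n_j$ in $\Lambda_j$, there are $n_j$ extensions. We specify the correct one with $O(1+\log n_j)$ bits. The covolumes satisfy
$$\operatorname{covol}\Lambda_j\le\frac3{n_j}\operatorname{covol}\Lambda_{j-1},$$
and an integer lattice has covolume at least one in its span. Therefore $\prod_jn_j\le3^k$, and all extensions together cost $O(k)$ bits.

A dependent equation with no new name now needs only one pointer. Given its signs and two of its names, the third is the unique existing name for which the resulting vector lies in $\Lambda_{j-1}$ and is killed by $\chi$. Two such names would have the same representative in $\mathbb Z_s$.

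**Rank.** Let $F_j\ge0$ be the number of names after step $j$, minus the rank of $\Lambda_j$. Then $F_1\le2$. For $j\ge2$, the cases are as follows.

| Equation $j$ | Pointers, at most | $F_j-F_{j-1}$ |
|---|---|---|
| no new name, independent | $2$ | $-1$ |
| no new name, dependent | $1$ | $0$ |
| one slot with a new name | $1$ | $0$ |
| two slots with new names | $0$ | at most $1$ |

In the last two rows, a new name occupying exactly one slot makes the equation independent. Each step thus uses at most $1-(F_j-F_{j-1})$ pointers. The total is at most $k-1+F_1-F_k\le k+1$.

A connected system consequently has at most $2^{O(k)}(3k)^{k+1}=2^{O(k)}k^k$ encodings. For a general system of $k$ equations, the component sizes $k_i$ have at most $2^k$ choices, and $\prod_ik_i^{k_i}\le k^k$. Finally, specify which names, if any, denote $0$, $\pm1$, and $s/2$. This determines the shape: $D$ consists of the signed names, with signs identified at $0$ and $s/2$, and $M$ consists of the equations and their negatives. Summing over $k\le w/2+2$ proves the lemma. □

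## C DEPENDENCY PATHS

### C.1 Proof of Lemma 10

For $I\subseteq\{1,2,3,4\}$, let $G^I$ be the test graph with a leaf at position $x$ on each cycle in $I$. Call the four pairs in $\{u,v\}^2$ the *core*. Among the states of $G^\varnothing$, adding leaves changes the pivot sets only of diagonal states at position $x$. By induction on $r$, a state at dependency distance at least $r$ from all these diagonal states has the same color $c_r$ in $G^I$ and $G^\varnothing$.

Consider a dependency path in $G^\varnothing$ from the core to one of these diagonal states. After its last visit to the core it stays in one cycle, where it runs from $(0,0)$ to $(x,x)$. Its length is at least $\delta(x)$. Hence the core colors through round $\delta(x)$ do not depend on $I$. By the symmetry of $G^\varnothing$, the colors of $(u,u)$ and $(v,v)$ also agree during these rounds.

The other states form four groups, one for each cycle with its possible leaf. A group reads only its own states and the diagonal state of its attachment vertex. Through round $\delta(x)$, its color multiset therefore depends only on whether it has a leaf. Thus $\mathrm{Sig}_r(G^I)$ depends only on $|I|$, which is two for both $G_x$ and $H_x$. □

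### C.2 Proof of Lemma 11

Pad a shortest path from $(0,0)$ to $(x,x)$ with self-steps, so that it has exactly $\tau$ states $(a_i,b_i)$. Put $z_i=b_i-a_i\in D$. Each step keeps one endpoint, so $a_{i+1}-a_i$ is $0$ or $z_i-z_{i+1}$. Summing gives
$$x=\sum_{i=1}^{\tau}\epsilon_iz_i,\qquad\epsilon_i\in\{-1,0,1\}.\tag{1}$$
Every term lies in $D$, and $|D|\le w$. Counting multisets of terms gives $s\le\binom{w+\tau}\tau$.

For the second bound, form the digraph on $D$ with arcs from $y+y'$ to $y$ and to $y'$ for each $(y,y')\in M$. It has at most $2w$ arcs, and $z_1,\dots,z_\tau$ is a walk in it ending at $0$. Put $\Delta=\sqrt{2w/\tau}\ge1$. Call an offset *heavy* if it is $0$ or has out-degree above $\Delta$. There are at most $2w/\Delta+1\le2\tau\Delta$ heavy offsets.

Cut the walk after every heavy offset. A segment with one offset has at most $2\tau\Delta$ possibilities. A segment with $\ell\ge2$ offsets has at most $2w\Delta^{\ell-2}=\tau\Delta^\ell$ possibilities, because each step after its first arc leaves an offset that is not heavy. Including the coefficients $\epsilon_i$, the number $N_\ell$ of possible signed segments of length $\ell$ is at most $2\tau(3\Delta)^\ell$.

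The sum (1) depends only on the multiset of signed segments, whose lengths total $\tau$. Evaluate the generating function of these multisets at $\xi=1/(6\Delta)$. Since $(1-y)^{-1}\le e^{2y}$ for $0\le y\le\frac12$,
$$s\le\xi^{-\tau}\prod_{\ell\ge1}(1-\xi^\ell)^{-N_\ell}\le(6\Delta)^\tau\exp\Big(4\tau\sum_{\ell\ge1}2^{-\ell}\Big)=\Big(\frac{72e^8w}{\tau}\Big)^{\tau/2}.\qquad\square$$
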